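# Optimal Mean Square Error of Simplicial Coordinate Coding with Local Tangents

Claude

*Autonomous unpublished manuscript*

## Abstract

Yu and Zhang (2010) improved Local Coordinate Coding (LCC) by adding local tangent features. With $N$ anchor points and data uniform on an $m$-dimensional unit cube, their error bound is at best of order $m^{3/2}N^{-3/m}$. We determine how far this can be improved in root mean square error, for codes given by barycentric coordinates in a triangulation that does not depend on the target function. The optimal error is of order $N^{-3/m}$, with constants independent of $m$. The lower bound holds for every triangulation and is witnessed by a cubic polynomial. The upper bound is attained by a Delaunay code. It holds for all cubics once $N$ exceeds a fixed exponential in $m$, and for each function with Lipschitz Hessian as $N\to\infty$. We prove the corresponding results for the original LCC and for continuous finite elements of every fixed degree. We also find the exact optimal error floor of such codes when only the tangent features are kept.

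## 1. Introduction

This paper studies how accurately a linear function of a local code can approximate a smooth function $f$ of many variables. LCC (Yu et al., 2009) writes a point $x$ as a combination $\sum_v\gamma_v(x)v$ of nearby anchor points and uses the weights as features. Yu and Zhang (2010) append the tangent features $\gamma_v(x)(x-v)$, which raises the order of approximation from two to three. Their purpose is to reduce the number of anchors.

The dependence of the error on the intrinsic dimension $m$ is important for that purpose. Since the error decays like $N^{-3/m}$, a factor $m^{3/2}$ in the error costs a factor $m^{m/2}$ in the number of anchors. Yu and Zhang bound the error pointwise, with coefficients taken from the values and gradients of $f$. A learning algorithm chooses its own coefficients and is judged by its average error, so it may do better.

We determine how much better, for uniform data on $[0,1]^m$ and *simplicial* codes, whose weights are barycentric coordinates. This class contains the minimizer of the LCC locality objective under nonnegative weights and exact reconstruction. As in unsupervised coding, the code is chosen before $f$. The table gives orders up to absolute constants. Here $\beta$ and $\nu$ measure second and third order smoothness, and the first two rows refer to the worst fixed target as $N\to\infty$.

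| Features | Best value of the Yu–Zhang bound | Optimal $L^2$ error |
|---|---|---|
| LCC | $\beta\,m\,N^{-2/m}$ | $\beta N^{-2/m}$ |
| LCC with tangents | $\nu\,m^{3/2}N^{-3/m}$ | $\nu N^{-3/m}$ |
| Tangents only, shrinking simplices | not covered | $m^{-3/2}\Vert f\Vert_{L^2}$ |

The closest earlier results concern approximation of a ball by polytopes with $N$ vertices. Locally, this is $L^1$ approximation of the single function $\|x\|^2$ by convex piecewise linear functions. For interpolation the optimal constant has order $m$ (Mankiewicz & Schütt, 2001). For free coefficients it was placed between orders $1/m$ and $1$ (Böröczky, 2000; Ludwig et al., 2006), and recently shown to have order $m^{-1/2}$ (Gorodzha et al., 2026). The idea that free coefficients can gain a power of the dimension comes from this literature. It does not cover tangent features, which reproduce $\|x\|^2$ exactly. For higher degree, Mirebeau (2010) gives sharp asymptotics in fixed dimension, counting simplices and adapting the mesh to $f$. We know of no earlier matching bounds in the dimension, for a given number of vertices, in any degree above one.

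Section 2 defines the codes. Section 3 gives the lower bound, and Section 4 constructs anchors that attain it. Section 5 treats tangent features alone, and Section 6 discusses limitations. The proofs are in the appendix.

## 2. Simplicial Coding and its Extensions

Let $\Omega=[0,1]^m$ and $n=m+1$. For a linear space $V$ of functions, put
$$\operatorname{err}(f,V)=\inf_{g\in V}\|f-g\|_{L^2(\Omega)}.$$
Throughout, $p\ge2$ is an integer. The positive constants $c_p$ and $K_p$ depend only on $p$ and may change from line to line.

**Definition 2.1 (Smoothness)** *We denote by $|f|_p$ the Lipschitz constant of $D^{p-1}f$ on $\Omega$, measured in the Euclidean operator norm.*

For $f\in C^1(\Omega)$, the smallest constants in Definition 2.1 of (Yu & Zhang, 2010) are $\beta=|f|_2/2$ and $\nu=|f|_3/12$. Taylor's formula and the trapezoid rule give one direction. For the other, mollify $f$, let the two points merge, and use that a symmetric form attains its norm on the diagonal.

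**Definition 2.2 (Simplicial Code)** *A simplicial code is a finite partition of $\Omega$, up to null sets, into $m$-simplices. Its anchor set $C$ consists of their vertices. If $v$ is a vertex of the simplex containing $x$, then $\gamma_v(x)$ is the corresponding barycentric coordinate. Otherwise $\gamma_v(x)=0$. If the partition is a Delaunay triangulation, we call it a Delaunay code.*

A Delaunay code minimizes $\sum_v\gamma_v\|v-x\|^2$ over all convex combinations of the anchors that equal $x$ (Rajan, 1994).

Every simplicial code defines the feature spaces
$$V_p=\operatorname{span}\{\gamma_vQ:\ v\in C,\ \deg Q\le p-2\},\qquad
U_p=\operatorname{span}\{\gamma_{v_1}\cdots\gamma_{v_{p-1}}:\ v_j\in C\}.$$
Thus $V_2=U_2$ is LCC and $V_3$ is LCC with tangents. Higher order versions appear in (Han, 2003; Do & Cheung, 2016). For a face-to-face triangulation, $U_p$ is the space of continuous piecewise polynomials of degree at most $p-1$. Since $1=\sum_v\gamma_v$ and $x=\sum_v\gamma_vv$, we have $V_p\subset U_p$.

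The *$k$-polar form* of a polynomial $g$ of degree at most $k$ is the unique symmetric function $\hat g$ of $k$ points, affine in each, with $\hat g(x,\dots,x)=g(x)$ (Ramshaw, 1989). The identity $g(x)=\sum_v\gamma_v(x)\hat g(v,x,\dots,x)$ shows that $V_p$ contains all polynomials of degree below $p$.

For simplicial codes, Lemmas 2.1 and 2.2 of (Yu & Zhang, 2010) bound the pointwise errors of $V_2$ and $V_3$ by
$$\beta\sum_v\gamma_v(x)\|v-x\|^2\qquad\text{and}\qquad\nu\sum_v\gamma_v(x)\|v-x\|^3.\tag{1}$$
A standard covering argument limits how small these can be.

**Lemma 2.1 (Sparse Neighborhoods)** *Let $|C|\le N$, let $\omega_m$ be the volume of the unit ball, and define $r$ by $4\cdot5^mN\omega_mr^m=1$. Then $r\ge\sqrt m\,N^{-1/m}/100$. Moreover, there is a set $\Omega_0\subset\Omega$ of volume at least $3/4$ such that*
$$|C\cap B(x,t)|\le(t/r)^m\qquad\text{for all }x\in\Omega_0,\ t>0.$$

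In particular, every point of $\Omega_0$ is at distance at least $r$ from all anchors. The bounds (1) are therefore at least $\beta r^2$ and $\nu r^3$ on $\Omega_0$. A regular grid attains these orders, which gives the middle column of the table.

In the maximum norm these orders cannot be improved. Some simplex has an edge of length at least $r$, with unit direction $u$. On that edge, Chebyshev's theorem puts $(u^\top x)^p$ at distance at least $2(r/4)^p$ from all polynomials of lower degree.

## 3. Lower Bound

The first step is an inverse inequality that needs no assumption on the shape of the simplex.

**Lemma 3.1 (Derivatives toward Random Vertices)** *Let $g$ be a polynomial of degree at most $p$ with values in a Hilbert space. Let $x$ be uniform in an $m$-simplex, and let $v_1,\dots,v_l$ be uniformly random vertices, all independent, with $l\le p$. Then*
$$\mathbb E\big\|D^lg(x)[v_1-x,\dots,v_l-x]\big\|^2\le K_p\,n^l\,\mathbb E\|g(x)\|^2.$$

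A function in $U_p$ has one coefficient for each $(p-1)$-tuple of anchors. By Lemma 3.1, accurate approximation nearly prescribes a typical coefficient in terms of the location of the simplex. A coefficient can then serve only a small region, and there are too few tuples for these regions to cover the cube.

**Theorem 3.1 (Lower Bound)** *For every $m\ge1$ and every simplicial code with at most $N$ anchors, there is a polynomial $f$ of degree $p$ with $|f|_p=1$ and*
$$\operatorname{err}(f,V_p)\ge\operatorname{err}(f,U_p)\ge c_pN^{-p/m}.$$
*For any sequence of such codes in dimension $m$, a single such polynomial satisfies $\limsup_N N^{p/m}\operatorname{err}(f,U_p)\ge c_p$.*

## 4. Algorithm

The next theorem matches the lower bound. Its cases $p=2$ and $p=3$ are LCC and LCC with tangents.

**Theorem 4.1 (Optimal Anchors)** *For every $m\ge1$ and $N\ge2^{(6p+3)m}$ there is a Delaunay code with at most $N$ anchors such that every $f$ with $|f|_p<\infty$ satisfies*
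$$\operatorname{err}(f,U_p)\le\big(K_p|f|_p+\epsilon_N(f)\big)N^{-p/m}.$$
*Here $\epsilon_N(f)\to0$ as $N\to\infty$ with $m$ and $f$ fixed, and $\epsilon_N(f)=0$ if $f$ is a polynomial of degree at most $p$. If $p=2$ or $p$ is odd, the same bound holds for $\operatorname{err}(f,V_p)$.*

Hence, with the best anchors, the tangent features are as good up to a constant as all quadratic finite elements, which have a free coefficient on every edge.

We start from a reflected grid. Divide $\Omega$ into $M^m$ equal *cells*, and each cell into $2^m$ *small cubes* of side $h=1/(2M)$. In a cell with center $x_0$, write $x=x_0+h\sigma y$. Here $y\in[0,1]^m$, and the diagonal sign matrix $\sigma$ specifies the small cube. Triangulate each small cube by the simplices of Kuhn (1960),
$$S_\pi=\{1\ge y_{\pi(1)}\ge\dots\ge y_{\pi(m)}\ge0\},$$
where $\pi$ is a permutation. For a *position* $k\in\{0,\dots,m\}$, the corresponding vertex and barycentric coordinate are
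$$v_k=e_{\pi(1)}+\dots+e_{\pi(k)},\qquad\lambda_k=y_{\pi(k)}-y_{\pi(k+1)},$$
with the conventions $y_{\pi(0)}=1$ and $y_{\pi(n)}=0$. The centroid $\mu$ of $S_\pi$ satisfies $\mu_{\pi(k)}=1-k/n$.

**Definition 4.1 (Labeled Code)** *Assign to each position $k$ a finite list of tests of the form $\mu_i\ge t$. The label of a simplex at position $k$ is the list of outcomes. In each small cube, create one copy of a vertex for each label that occurs at it. The weight of this copy is $\lambda_k$ on the simplices of that cube having this vertex and label, and zero elsewhere. These weights define spaces $\tilde V_p$ and $\tilde U_p$ as in Section 2.*

The copies can be pulled apart so that the ordinary Delaunay rule selects the right one.

**Lemma 4.1 (Delaunay Realization)** *For each labeled code there is a sequence of Delaunay codes whose anchors are the $2^m$ corners of $\Omega$ and one distinct point for each copy. Each such point converges to the location of its copy, and its weight converges almost everywhere to the weight of the copy.*

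Labels of $O(m)$ bits change $N^{1/m}$ by only a constant factor. Identifying a simplex takes about $m\log m$ bits, so we distribute that information among its vertices. For $m\ge m_0(p)$ we proceed as follows. For smaller $m$ we use no tests.

- **Digits.** Let $q_*=\lceil\log_2m\rceil$. For each $1\le q\le q_*$, split the coordinates into $q$ blocks of size at most $\lceil m/q\rceil$. A *letter* $a$ consists of a level $q(a)$ and one block of that level. On this block, let $d^a_i$ be $2^{-q(a)}$ times the $q(a)$-th binary digit of $\mu_i$. Elsewhere let $d^a_i=0$. Then $\sum_ad^a$ is $\mu$ truncated to $q_*$ digits.
- **Groups.** Put $w_a=1/(4q(a)^3)$, so that $\sum_aw_a<1/2$. For each word $A=(a_1,\dots,a_l)$ with $1\le l\le p$, put $w_A=\prod_jw_{a_j}$. Since $\sum_Aw_A<1$, we can fix disjoint intervals of positions $J_A$ with $|J_A|=\lfloor nw_A\rfloor$. Take $m_0(p)\ge2$ large enough that always $nw_A\ge1$. Define
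$$1+\xi_A=\frac n{|J_A|}\sum_{k\in J_A}\lambda_k.\tag{2}$$
- **Labels.** At every position in $J_A$, record for each letter $a$ of $A$ the first $q(a)$ digits of $\mu$ on its block. For each nonempty prefix $A'$ of $A$, including $A$, with $J_{A'}=[k,k']$, also record those of $v_{k-1},v_k,v_{k'},v_{k'+1}$ that exist.

Leading digits are determined by threshold tests. So are the recorded vertices, because the $i$-th coordinate of $v_k$ indicates whether $\mu_i\ge1-k/n$. Each letter contributes at most $2^{2m}$ outcomes and each prefix at most $2^{4m}$. Including the corners, the number of anchors is at most
$$(2M)^m\,2^m\,2^{6pm}+2^m\le(2^{6p+3}M)^m.\tag{3}$$

The sum in (2) telescopes, and $y_{\pi(k)}=(v_k-v_{k-1})^\top y$. Therefore *the label on $J_A$ determines $d^a$ for every letter $a$ of $A$, and it determines $\xi_{A'}$ as an affine function of $y$ for every prefix $A'$.*

To see the role of tangents, suppose that a group must contribute a number determined by its label. With LCC features it can multiply that number by $1+\xi_A$, with relative error about $|J_A|^{-1/2}$. With tangents it can use $(1+\xi_A)(1-\xi_A)$, with relative error about $|J_A|^{-1}$. The following lemma shows that the numbers involved are small enough for this to suffice.

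**Lemma 4.2 (Signed Permutations)** *Let $T$ be a $p$-linear form on $\mathbb R^m$ with $\|T\|_{\rm op}\le1$, and let $O$ be a uniformly random signed permutation matrix. For fixed vectors $b_1,\dots,b_p$,*
$$\operatorname{Var}\,T(Ob_1,\dots,Ob_p)\le K_p\,m^{p-1}\prod_j\|b_j\|_\infty^2.$$

**Lemma 4.3 (Approximation on a Cell)** *Let $T$ be a symmetric $p$-linear form with $\|T\|_{\rm op}\le1$. On one cell, $T(\sigma y,\dots,\sigma y)$ is within root mean square distance $K_p$ of $\tilde U_p$. If $p=2$ or $p$ is odd, the same holds for $\tilde V_p$.*

Theorem 4.1 follows by applying Lemma 4.3 to a polynomial approximation of $f$ on each cell.

## 5. Tangents without Anchor Weights

The algorithm of Yu and Zhang multiplies the features $\gamma_v$ by a tuning parameter $s$. On MNIST, cross-validation chose $s=0$ and $m=64$. Their bounds do not cover $s=0$, which leaves only the space
$$Z=\operatorname{span}\{\gamma_v(x)(x-v)_i:\ v\in C,\ 1\le i\le m\}.$$
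With hard assignments in place of $\gamma$, this is the VLAD representation (Do & Cheung, 2016).

**Theorem 5.1 (Exact Error Floor)** *Let*
$$\kappa_m=\frac2{\sqrt{m(m+3)(m+4)+4}}.$$
*Every simplicial code has $\operatorname{err}(1,Z)\ge\kappa_m$. Along any sequence of simplicial codes for which the diameter of the simplex containing $x$ tends to zero in measure,*
$$\liminf\operatorname{err}(f,Z)\ge\kappa_m\|f\|_{L^2}\qquad\text{for all }f\in L^2(\Omega).$$
*There is such a sequence of Delaunay codes with $\operatorname{err}(f,Z)\to\kappa_m\|f\|_{L^2}$ for all $f\in L^2(\Omega)$.*

With $s=0$, refining the code thus leaves a positive error for every nonzero target. The unavoidable loss is large in low dimension and small in high dimension: $\kappa_1\approx0.41$, while $\kappa_{64}\approx0.0037$.

## 6. Discussions

For simplicial codes on a cube and fixed smooth targets, the bounds of Yu and Zhang can be improved asymptotically in $L^2$ by a factor of order $m$ for LCC and $m^{3/2}$ for LCC with tangents. No larger improvement holds for all targets.

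The construction establishes an order of magnitude. Its constants are large and its anchors form tight clusters, and we do not claim that anchors learned from data behave in the same way. The term $\epsilon_N(f)$ is not shown to vanish uniformly over the smoothness class, so the worst case over that whole class at fixed $N$ remains open. We also leave open curved manifolds, signed codes, and the optimal constant for $V_p$ when $p\ge4$ is even.

## A. Proofs

### A.1. Proof of Lemma 2.1

Each point at which the inequality fails is the center of a ball, of some radius $t$, with more than $(t/r)^m$ anchors. These radii are bounded. Vitali's covering lemma gives disjoint such balls, with radii $t_i$, whose fivefold dilates cover all failing points. The failing points therefore have volume at most
$$5^m\omega_m\sum_it_i^m\le5^m\omega_mr^mN=1/4.$$
The bound on $r$ follows from $\omega_m^{1/m}\le\sqrt{2\pi e/m}$. ∎

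### A.2. Proof of Lemma 3.1

Let $u_1,\dots,u_n$ be the vertices. Let $g$ have degree at most $k$, where $k\ge1$, and let $\hat g$ be its $k$-polar form. Put
$$P(t)=\sum_{i_1,\dots,i_k}\hat g(u_{i_1},\dots,u_{i_k})\,t_{i_1}\cdots t_{i_k},$$
where the $t_i$ are independent standard exponential variables.

As in (Turán, 1960), we use the orthonormal Laguerre polynomials $L_j$. They satisfy $L_j'=-\sum_{i<j}L_i$, so $\mathbb E(L_j')^2=j$. Expand $P=\sum_{|\alpha|\le k}P_\alpha\prod_iL_{\alpha_i}(t_i)$. Cauchy–Schwarz over the degree in $t_i$ gives $\mathbb E\|\partial_iP\|^2\le k\sum_\alpha\alpha_i\|P_\alpha\|^2$. Hence
$$\sum_i\mathbb E\|\partial_iP\|^2\le k^2\,\mathbb E\|P\|^2.$$

Write $t=\Gamma\lambda$ with $\Gamma=\sum_it_i$. Then $\lambda$ is uniform on the standard simplex and independent of $\Gamma$, and $\mathbb E\Gamma^j=n(n+1)\cdots(n+j-1)$. With $x=\sum_i\lambda_iu_i$, we have $P=\Gamma^kg(x)$ and $\partial_iP=k\Gamma^{k-1}\hat g(u_i,x,\dots,x)$. Thus
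$$\frac1n\sum_i\mathbb E\|\hat g(u_i,x,\dots,x)\|^2\le\frac{(n+2k-2)(n+2k-1)}n\,\mathbb E\|g\|^2\le2k^2n\,\mathbb E\|g\|^2.$$

Starting from $k=p$ and iterating, we obtain
$$\mathbb E\|\hat g(v_1,\dots,v_j,x,\dots,x)\|^2\le K_pn^j\,\mathbb E\|g\|^2\qquad(j\le p).$$
The lemma now follows from
$$D^lg(x)[v_1-x,\dots,v_l-x]=\frac{p!}{(p-l)!}\sum_{J\subset\{1,\dots,l\}}(-1)^{l-|J|}\hat g\big((v_j)_{j\in J},x,\dots,x\big).\qquad∎$$

### A.3. Proof of Theorem 3.1

**Step 1: a tensor-valued target.** Let $H$ be the space of symmetric $p$-tensors with the Hilbert–Schmidt norm, and write $b_1\cdots b_p$ for the symmetrized tensor product. Then
$$\frac1{\sqrt{p!}}\prod_j\|b_j\|\le\|b_1\cdots b_p\|_H\le\prod_j\|b_j\|.\tag{4}$$
For the left inequality, $p!\,\|b_1\cdots b_p\|_H^2$ is the permanent of the Gram matrix, which is at least the product of its diagonal entries (Marcus, 1963).

Let $F(x)=x^p\in H$. Let $G$ be its coordinatewise $L^2$ projection onto $U_p$, and put $e=F-G$. With $r$ as in Lemma 2.1, we will show that
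$$\|e\|_{L^2}^2\ge c_p\,r^{2p}n^{1-p}.\tag{5}$$

To see that this suffices, let $T$ be a standard Gaussian element of $H$ and put $f_T=\langle T,F\rangle$. Then
$$\mathbb E\operatorname{err}(f_T,U_p)^2=\|e\|_{L^2}^2\ge c_p\,m\,N^{-2p/m}.$$
On the other hand, $|f_T|_p=p!\,\|T\|_{\rm op}$. The operator norm is at most twice the maximum of $|T|$ over $p$-tuples from a $1/(2p)$-net of the sphere. This is a maximum over at most $(1+4p)^{mp}$ Gaussian variables of variance at most one, so $\mathbb E|f_T|_p^2\le K_pm$. Comparing the two expectations gives the required polynomial.

For a sequence of codes, consider the seminorms $T\mapsto N^{p/m}\operatorname{err}(f_T,U_p)$. If they are unbounded at some $T$, use that $T$. Otherwise they are equicontinuous, and any limit point of the normalized witnesses works.

**Step 2: small error prescribes the coefficients.** Write
$$G=\sum_{\mathbf v\in C^{p-1}}G_{\mathbf v}\,\gamma_{v_1}\cdots\gamma_{v_{p-1}},$$
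with $G_{\mathbf v}$ symmetric in $\mathbf v$. Define
$$\mathcal D_{\mathbf v}g(x)=\sum_{J\subset\{1,\dots,p-1\}}\frac{(p-1-|J|)!}{(p-1)!}\,D^{|J|}g(x)\big[(v_j-x)_{j\in J}\big].$$
This is the $(p-1)$-polar form, evaluated at $\mathbf v$, of the Taylor polynomial of $g$ of degree $p-1$ at $x$. If $x$ is interior to a simplex and all $v_j$ are vertices of it, then $\mathcal D_{\mathbf v}G(x)=G_{\mathbf v}$.

Put $\Phi_{\mathbf v}=\mathcal D_{\mathbf v}F$. The Taylor polynomial of $F$ is $y^p-(y-x)^p$. Differentiating in $x$ and taking the polar form in $y$ gives
$$D\Phi_{\mathbf v}(x)[d]=p\,d\,(v_1-x)\cdots(v_{p-1}-x).\tag{6}$$

Suppose that $\|e\|_{L^2}^2\le\delta r^{2p}n^{1-p}$. Draw $x$ uniformly from $\Omega$, and draw the $v_j$ independently from the vertices of its simplex. Lemma 3.1 with $l\le p-1$ gives
$$\mathbb E\|\Phi_{\mathbf v}(x)-G_{\mathbf v}\|_H^2\le K_p\delta r^{2p}.$$
Let $\rho(x)$ be the largest distance from $x$ to a vertex of its simplex. Since $D^pe=D^pF$ inside each simplex, (4) and Lemma 3.1 with $l=p$ give
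$$\mathbb E\rho^{2p}\le n^p\,\mathbb E\prod_{j=1}^p\|v_j-x\|^2\le K_p\delta\,(nr)^{2p}.$$

Fix $\epsilon>0$. Call $x\in\Omega_0$ *captured* if some $\mathbf v\in C^{p-1}$ satisfies
$$\max_j\|v_j-x\|<nr\qquad\text{and}\qquad\|\Phi_{\mathbf v}(x)-G_{\mathbf v}\|_H\le\epsilon r^p.$$
By Markov's inequality, the captured points have volume at least
$$3/4-K_p\delta(1+\epsilon^{-2}).\tag{7}$$

**Step 3: few points are captured.** Order a capturing tuple by distance from $x$. There are scales $a_1\le\dots\le a_{p-1}$ in $\{r,2r,4r,\dots\}$ with $a_j\le\|v_j-x\|<2a_j$. At most $n^{p-1}\le2^{pm}$ lists of scales can occur. Fix one.

We first count the tuples that capture some point at these scales. For each possible $v_1$, fix a point of $\Omega_0$ within $2a_1$ of it. Every possible $v_j$ is within $6a_j$ of that point. By Lemma 2.1, the number of tuples is at most
$$N\prod_{j=2}^{p-1}(6a_j/r)^m.\tag{8}$$

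Now fix a tuple, and let $X$ be the set of points that it captures at these scales. Define $\theta>0$ by $(1+\theta)^{p-1}-1=1/(2\sqrt{p!})$. Suppose that $x$ and $x+d$ lie in $X$, with $\|d\|\le\theta a_1$. Integrate (6) along the segment between them, expand the product, and apply (4). This gives
$$2\epsilon r^p\ge\|\Phi_{\mathbf v}(x+d)-\Phi_{\mathbf v}(x)\|_H\ge\frac{p}{2\sqrt{p!}}\,\|d\|\prod_ja_j.$$
Since $X\subset B(v_1,2a_1)$, a maximal $\theta a_1$-separated subset of $X$ has at most $(1+4/\theta)^m$ points. By the last inequality, balls of radius $K_p\epsilon r^p/\prod_ja_j$ about these points cover $X$. Therefore
$$\operatorname{vol}X\le\omega_m\Big(K_p\epsilon r^p\Big/\prod_ja_j\Big)^m.\tag{9}$$

The product of (8) and (9) is at most
$$N\omega_m(K_p\epsilon r^2/a_1)^m\le(K_p\epsilon)^m.$$
Summing over the lists of scales only changes $K_p$. Choose $\epsilon$, depending only on $p$, so that the captured volume is at most $1/4$. Then (7) forces $\delta\ge c_p$, which proves (5). ∎

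### A.4. Proof of Lemma 4.1

We compress each small cube slightly along its diagonal, which makes its Kuhn triangulation Delaunay (Edelsbrunner & Kerber, 2012), and we split its vertices.

Work in the coordinates $y$ of one small cube. Let $R=n(\mathbf1-\mu)$, so that $R_{\pi(k)}=k$. For small $\eta>0$, put
$$P_\pi(y)=\|y\|^2-\eta(\mathbf1^\top y)^2-\mathbf1^\top y+\eta(2R-\mathbf1)^\top y.$$
At a cube vertex with $k$ ones, its value is $\eta\big(\sum_{i:y_i=1}(2R_i-1)-k^2\big)$. This is zero at the vertices of $S_\pi$ and positive at all other cube vertices.

Fix a vertex $v$, and let $\pi$ range over the simplices containing it. The gradient $\nabla P_\pi(v)$ is a fixed vector plus $2\eta R$. Its inner product with $2v-\mathbf1$ does not depend on $\pi$, and is nonzero for small $\eta$. Hence every affine function of $\mu$ agrees, on these simplices, with $w^\top\nabla P_\pi(v)$ for some vector $w$.

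Lower all thresholds slightly, so that no outcome changes and no test is tied. For a label $L$ at $v$, with outcomes $L_{i,t}\in\{0,1\}$, put
$$\phi_L(\mu)=\sum_{(i,t)}L_{i,t}\,(t-\mu_i).$$
The true label $L(\pi)$ is the unique minimizer of $\phi_L(\mu)$. Choose $w_L$ with $w_L^\top\nabla P_\pi(v)=\phi_L(\mu)$, and move the copy $(v,L)$ to $v+\delta w_L$. Different copies of $v$ go to different points, since each label is the unique minimizer for some $\pi$.

Let $\ell_\pi$ be the affine function that agrees with $P_\pi$ at the $n$ moved copies belonging to $S_\pi$. Its coefficients are $O(\delta)$. At any other copy $(v,L)$ of a vertex of $S_\pi$, the value of $P_\pi-\ell_\pi$ is
$$\delta\big(\phi_L(\mu)-\phi_{L(\pi)}(\mu)\big)+O(\delta^2),$$
which is positive for small $\delta>0$. At copies of the other cube vertices it is positive by continuity.

Finally, for small $\theta>0$, apply the map
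$$y\mapsto\tfrac12\mathbf1+(1-\theta)(I-\eta\mathbf1\mathbf1^\top)^{1/2}\big(y-\tfrac12\mathbf1\big)$$
to all the copies. It takes the zero set of $P_\pi-\ell_\pi$ to a sphere. This sphere passes through the $n$ anchors of $S_\pi$, and all other anchors of the same small cube lie strictly outside it.

Fix $\theta$, and let first $\delta$ and then $\eta$ tend to zero. The sphere tends to the circumsphere of the small cube shrunk by the factor $1-\theta$. The vertices of all other shrunken cubes, and the corners of $\Omega$, lie strictly outside that circumsphere. So for $\delta\ll\eta\ll\theta$, all anchors lie in $\Omega$, and every moved simplex belongs to every Delaunay triangulation of them.

As $\theta\to0$, the moved simplices converge to the Kuhn simplices. The weights therefore converge at every point interior to a Kuhn simplex. ∎

### A.5. Proof of Lemma 4.2

Assume $\|b_j\|_\infty\le1$, and let $Y=T(Ob_1,\dots,Ob_p)$. Let $\Delta_iY$ be the change in $Y$ when the sign at coordinate $i$ is flipped. Let $\Delta_{ik}Y$ be the change when the entries assigned to coordinates $i$ and $k$ are exchanged. The Poincaré inequalities for independent signs and for random transpositions (Diaconis & Shahshahani, 1981) give
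$$\operatorname{Var}Y\le\frac14\sum_i\mathbb E(\Delta_iY)^2+\frac1{2m}\sum_{i<k}\mathbb E(\Delta_{ik}Y)^2.$$

Let $t_j\in\mathbb R^m$ represent the linear form obtained by leaving the $j$-th argument of $Y$ free. Then $\|t_j\|^2\le m^{p-1}$. Each move changes each argument in at most two coordinates, by at most $2$. Expanding by multilinearity,
$$|\Delta_{ik}Y|\le2\sum_j\big(|t_{j,i}|+|t_{j,k}|\big)+K_pm^{(p-2)/2}.$$
The same bound with $k=i$ holds for $|\Delta_iY|$. Squaring and summing proves the lemma. ∎

### A.6. Proof of Lemma 4.3

If $m<m_0(p)$, the function itself is bounded by $m^{p/2}\le K_p$. Assume $m\ge m_0(p)$.

**Step 1: an algebraic reduction.** Let $T^\sigma$ be $T$ with $\sigma$ applied to every argument, and put $z=y-\sum_ad^a$. For a word $A=(a_1,\dots,a_l)$, let $d^A$ stand for the arguments $d^{a_1},\dots,d^{a_l}$, and let $A|j$ be the prefix of length $j$. A power of an argument denotes repetition.

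For $0\le l\le p$ and a possibly empty list $\mathbf j=(j_1,\dots,j_t)$ with entries in $\{1,\dots,l\}$, define
$$E_{l,\mathbf j}=\sum_{|A|=l}\xi_{A|j_1}\cdots\xi_{A|j_t}\,T^\sigma(d^A,z^{p-l}).$$
Call $t+p-l$ the *order* of this sum. It bounds its polynomial degree on each simplex. Define $Y_{l,\mathbf j}$ in the same way, with $y$ in place of $z$. The binomial theorem gives
$$Y_{l,\mathbf j}=\sum_{k=l}^p\binom{p-l}{k-l}E_{k,\mathbf j},\qquad
E_{l,\mathbf j}=\sum_{k=l}^p(-1)^{k-l}\binom{p-l}{k-l}Y_{k,\mathbf j}.\tag{10}$$
The function to be approximated is $Y_{0,\emptyset}=\sum_l\binom plE_{l,\emptyset}$.

Suppose that $E_{l,\mathbf j}$ has order at most $p-2$, so that $l\ge2$. For each $k\ge l$,
$$Y_{k,\mathbf j}+Y_{k,(\mathbf j,k)}=\sum_{|A|=k}(1+\xi_A)\Big[\xi_{A|j_1}\cdots\xi_{A|j_t}\,T^\sigma(d^A,y^{p-k})\Big].$$
The bracket is a polynomial of degree at most $p-2$, determined by the small cube and the label on $J_A$. By (2), the right side belongs to $\tilde V_p$.

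Using both identities in (10), we conclude that $E_{l,\mathbf j}$ equals, modulo $\tilde V_p$, an integer combination of sums $E_{k',(\mathbf j,k)}$ with $k'\ge k\ge l$. These have a longer list and order at most $p-1$. The length of a list never exceeds the order, so repeating this substitution terminates. We obtain
$$Y_{0,\emptyset}=g+T^\sigma(z^p)+W,\qquad g\in\tilde V_p,\tag{11}$$
where $W$ is a linear combination of sums $E_{l,\mathbf j}$ of order exactly $p-1$. The number of these sums and their coefficients depend only on $p$.

**Step 2: the size of the remainder.** For a uniform point of the cell, $\sigma$, $\pi$ and $\lambda$ are independent and uniform. The variables $\xi_A$ and $z_{\pi(1)},\dots,z_{\pi(m)}$ depend only on $\lambda$. They satisfy
$$\|\xi_A\|_{L^{2p}}\le K_p(nw_A)^{-1/2},\qquad\big\|\,\|z\|_\infty\big\|_{L^{2p}}\le K_pm^{-1/2}.\tag{12}$$

For the first bound, $\sum_{k\in J_A}\lambda_k$ has the beta distribution with parameters $|J_A|$ and $n-|J_A|$. So $\xi_A$ has mean zero and variance at most $1/|J_A|\le2/(nw_A)$. For affine functions on a convex body, the normalized $L^{2p}$ norm is at most $K_p$ times the $L^2$ norm (Borell, 1974).

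For the second bound, $\|z\|_\infty\le\|y-\mu\|_\infty+1/m$. The quantity $\|y-\mu\|_\infty$ is at most the Kolmogorov–Smirnov statistic of $m$ independent uniform variables. That statistic exceeds $u$ with probability at most an absolute constant times $e^{-2mu^2}$ (Dvoretzky et al., 1956).

Since $|T^\sigma(z^p)|\le(\sqrt m\,\|z\|_\infty)^p$, the middle term of (11) has root mean square at most $K_p$.

Now fix $\lambda$, and absorb the coordinate projections onto the blocks of $A$ into $T$. This does not increase its operator norm. The remaining arguments of $T^\sigma(d^A,z^{p-l})$ are fixed vectors under one uniform signed permutation. By Lemma 4.2, the standard deviation of this term over $(\sigma,\pi)$ is at most
$$K_p\,m^{(p-1)/2}\,\|z\|_\infty^{p-l}\prod_{i=1}^l2^{-q(a_i)}.$$

Let a bar denote the average over $(\sigma,\pi)$ at fixed $\lambda$. A sum of order $p-1$ involves exactly $p-1$ factors of the two kinds in (12), and each supplies a factor $m^{-1/2}$. The triangle inequality, Hölder's inequality and $w_{A|j}\ge w_A$ give
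$$\|E_{l,\mathbf j}-\bar E_{l,\mathbf j}\|_{L^2}\le K_p\sum_{|A|=l}w_A^{-p/2}\prod_i2^{-q(a_i)}\le K_p\Big(\sum_{q\ge1}q\,2^{-q}(4q^3)^{p/2}\Big)^l\le K_p.$$
Thus $g+\bar W$ approximates $Y_{0,\emptyset}$ within $K_p$.

The function $\bar W$ is a polynomial in $\lambda$ of degree at most $p-1$, the same on every simplex of the cell. Each $\lambda_k$ is a sum of weights of copies, and $\sum_k\lambda_k=1$. Hence $\bar W\in\tilde U_p$. If $p=2$, then $\tilde U_p=\tilde V_p$. If $p$ is odd, replacing $\sigma$ by $-\sigma$ changes the sign of $W$, so $\bar W=0$. ∎

### A.7. Proof of Theorem 4.1

Take $M=\lfloor2^{-6p-3}N^{1/m}\rfloor$. By (3) there are at most $N$ anchors, and $h\le K_pN^{-1/m}$. Let $V$ denote $U_p$, or $V_p$ in the stated cases, and let $\tilde V$ be its labeled counterpart.

On each cell $Q$, let $P_Q$ be the polynomial of degree at most $p$ whose derivatives of orders $0,\dots,p$ have the same averages as those of $f$. Then $\|D^pP_Q\|_{\rm op}\le|f|_p$. Applying Poincaré's inequality $p$ times gives
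$$\sum_Q\|f-P_Q\|_{L^2(Q)}^2\le K_{m,p}\,h^{2p}\sum_Q\|D^pf-D^pP_Q\|_{L^2(Q)}^2.$$
The last sum tends to zero, because the cell averages of $D^pf$ converge to it in $L^2$. It vanishes if $f$ is a polynomial of degree at most $p$.

Different cells have different copies, so they can be treated separately. On each cell, $\tilde V$ contains all polynomials of degree below $p$. Applying Lemma 4.3 to the leading part of each $P_Q$ yields
$$\operatorname{err}(f,\tilde V)\le\big(K_p|f|_p+\epsilon_N(f)\big)N^{-p/m}.$$

By Lemma 4.1 and bounded convergence, each generator of $\tilde V$ is an $L^2$ limit of the corresponding Delaunay features. Since $\tilde V$ has finite dimension, for every $\tau>0$ there is a Delaunay code with
$$\operatorname{err}(g,V)\le\tau\|g\|_{L^2}\qquad\text{for all }g\in\tilde V.\tag{13}$$
Let $P$ be the Taylor polynomial of $f$ of degree $p-1$ at the center of $\Omega$. It belongs to both spaces, and $\|f-P\|_{L^2}\le m^{p/2}|f|_p$. Applying (13) to the projection of $f-P$ onto $\tilde V$ gives
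$$\operatorname{err}(f,V)\le\operatorname{err}(f,\tilde V)+\tau m^{p/2}|f|_p.$$
Choose $\tau=m^{-p/2}N^{-p/m}$, which does not depend on $f$. ∎

### A.8. Proof of Theorem 5.1

On a simplex with vertices $v_i$ and barycentric coordinates $\lambda_i$,
$$\lambda_i(x)(x-v_i)=\sum_{j\ne i}\lambda_i\lambda_j(v_j-v_i).$$
So every function in $Z$ restricts to an element of $Z_0=\operatorname{span}\{\lambda_i\lambda_j:i\ne j\}$. By symmetry, the projection of $1$ onto $Z_0$ is a multiple of $X=1-\sum_i\lambda_i^2$. The Dirichlet moments give
$$\mathbb EX=\frac{n-1}{n+1},\qquad\operatorname{Var}X=\frac{4(n-1)}{(n+1)^2(n+2)(n+3)}.$$
The mean square distance from $1$ to $Z_0$ is therefore
$$\frac{\operatorname{Var}X}{\mathbb EX^2}=\frac4{(n-1)(n+2)(n+3)+4}=\kappa_m^2.$$

It follows that $\operatorname{err}(g,Z)\ge\kappa_m\|g\|_{L^2}$ whenever $g$ is constant on each simplex. If the diameters tend to zero in measure, the simplex averages of $f$ converge to $f$ in $L^2$. This holds for continuous $f$ by bounded convergence, and for all $f\in L^2$ by density. Both lower bounds follow.

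For attainment, take a labeled code whose tests determine $\mu$ completely. Every simplex then has its own copies of its vertices. For $j\ne i$, the function $\lambda_j$ is affine and vanishes at $v_i$, so the tangent features span all of $Z_0$ on each simplex separately. As $M\to\infty$, the error of this space tends to $\kappa_m\|f\|_{L^2}$.

Lemma 4.1 gives (13) for the tangent features as well. Choose the Delaunay code so that $\tau\le1/M$ and the moved Kuhn simplices cover volume at least $1-1/M$. The diameters then tend to zero in measure, and $\operatorname{err}(f,Z)\to\kappa_m\|f\|_{L^2}$. ∎
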